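\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\DY}{\Delta\Y}
\newcommand{\p}{\bm{p}}
\newcommand{\q}{\bm{q}}
\newcommand{\x}{\bm{x}}
\newcommand{\kth}{k^{\text{th}}}
\newcommand{\KL}[2]{D_{\mathrm{KL}}(#1\,\|\,#2)}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\AU}{AU}
\DeclareMathOperator{\EU}{EU}
\DeclareMathOperator{\proj}{proj}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{A Short Proof of Uncertainty Decomposition\\ under Higher-Order Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
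\maketitle

\begin{abstract}
Ahdritz, Gollakota, Gopalan, Peale and Wieder showed that a higher-order calibrated predictor correctly divides its uncertainty into aleatoric and epistemic parts. Their guarantee has an exact form and a quantitative form, in which only $k$ labels per instance are available. We prove one theorem containing both, in about a page. The idea is that the identity behind the exact form, applied a second time to the histogram of $k$ labels, also gives the quantitative form. This removes moment recovery, Jackson's theorem and polynomial coefficient bounds from the argument. It also improves the result: for binary Shannon entropy and error $\epsilon$, it suffices to take $O(1/\epsilon)$ labels on each of $O(1/\epsilon^2)$ instances, where the earlier bound on the number of instances was exponential. The exact form on its own already has a classical two-line proof, which we do not improve on. The simplification is in the quantitative form.
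\end{abstract}

\section{Introduction}

A classifier can be unsure because the label is random (aleatoric uncertainty) or because it treats different instances alike (epistemic uncertainty). Suppose, for example, that it gives a group of online comments a 50\% chance of being flagged. Perhaps moderators split evenly on every comment. Perhaps they always agree, and half of the comments are offensive. Ordinary calibration holds either way.

Ahdritz et al.\ \cite{AGGPW}, who give a medical version of this example, separate the two cases using \emph{higher-order calibration}. Their main theorem (Theorem 1.2 there) identifies both kinds of predicted uncertainty with properties of the data distribution, provided that calibration is exact. Its quantitative form (Theorem 4.3 there) assumes only a condition that can be tested with $k$ labels per instance. The first result is nearly immediate from the definitions, whereas the second is proved through approximation theory. This suggests a question:
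\begin{quotation}
\noindent\emph{Does the elementary reason for the exact guarantee already explain the guarantee for finitely many labels?}
\end{quotation}
We show that it does. This note contributes the following.
\begin{enumerate}[nosep]
\item A single short proof of both forms at full strength. It uses the variance of a binomial, the inequalities of Jensen and Cauchy--Schwarz, and $\ln t\le t-1$.
\item A stronger quantitative statement for Shannon entropy. It holds for any number of classes, covers epistemic uncertainty too, and tolerates polynomially small calibration error in place of exponentially small error.
\item Polynomial sample complexity, as an immediate corollary.
\end{enumerate}

\subsection{Technical overview}

Let $\X$ be the instance space, $\Y$ a set of $\ell\ge2$ labels, and $\DY$ the simplex of distributions on $\Y$. The true label distribution at $x$ is $f^*(x)\in\DY$. A \emph{higher-order predictor} $f$ assigns to each $x$ a \emph{mixture}, meaning a probability measure on $\DY$. Fix a partition of $\X$, such as the level sets of $f$, and write $[x]$ for the cell of $x$. The \emph{Bayes mixture} $f^*([x])$ is the law of $f^*(\x)$ for a random instance $\x\sim[x]$ from that cell.

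\begin{definition}[Snapshots and calibration \cite{AGGPW}]
A \emph{$k$-snapshot} of $p\in\DY$ is the empirical distribution of $k$ independent labels drawn from $p$. For a mixture $\pi$, let $\proj_k\pi$ be the law of a $k$-snapshot of $\p\sim\pi$. The predictor $f$ is \emph{$\eta$-$\kth$-order calibrated} if
\[ W_1\big(f(x),\proj_k f^*([x])\big)\le\eta\qquad\text{for all }x, \]
where $W_1$ is the Wasserstein distance for the $\ell_1$ norm.
\end{definition}

We allow $k=\infty$, with the conventions that the snapshot of $p$ is $p$ itself and $1/\infty=0$. Higher-order calibration, $f(x)=f^*([x])$, is then the case $k=\infty$, $\eta=0$.

Fix $x$. Let $\p\sim f(x)$ and $\p^*\sim f^*([x])$ have means $\overline p$ and $\overline p^*$. For an entropy function $G:\DY\to\mathbb R$, put
\[
\AU_G(f:x)=\E G(\p),\qquad \EU_G(f:x)=G(\overline p)-\E G(\p),\qquad
A_G=\E_{\x\sim[x]}G(f^*(\x))=\E G(\p^*).
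\]
These are the predicted aleatoric uncertainty, the predicted epistemic uncertainty, and the true aleatoric uncertainty averaged over the cell. The main examples are the Shannon entropy $H(p)=-\sum_y p_y\ln p_y$ and, for $\Y=\{0,1\}$, the Brier entropy $B(p)=4p_1(1-p_1)$.

\begin{theorem}[Uncertainty decomposition at every order]\label{thm:main}
Let $f$ be $\eta$-$\kth$-order calibrated, where $1\le k\le\infty$ and $0\le\eta\le2$. Put $b=(\ell-1)/k$ and $\varphi(t)=t\ln(e\ell/t)$, with $\varphi(0)=0$. The following hold at every $x$.
\begin{enumerate}[label=(\alph*)]
\item For Shannon entropy, $\EU_H(f:x)=\E\KL{\p}{\overline p}$, and
\[
\big|\AU_H(f:x)-A_H\big|\le b+\varphi(\eta),\qquad
\big|\EU_H(f:x)-\E\KL{\p^*}{\overline p^*}\big|\le b+2\varphi(\eta).
\]
\item For Brier entropy and $k\ge2$, $\big|(1-1/k)^{-1}\AU_B(f:x)-A_B\big|\le4\eta$.
\item For any $G$ with modulus of continuity $\omega$ (Section~\ref{sec:setup}), $\big|\AU_G(f:x)-A_G\big|\le\omega(\eta+\sqrt b)$.
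\end{enumerate}
\end{theorem}

Since $W_1\le2$ always, the restriction on $\eta$ loses nothing. At $k=\infty$ and $\eta=0$, part (a) is Theorem 1.2 of \cite{AGGPW}. At finite $k$, the three parts imply the three assertions of their Theorem 4.3. Section~\ref{sec:decomp} gives the proof and checks these implications.

\subsection{Learning from snapshots without moments}

The Shannon bound in \cite{AGGPW} is reached in several stages. One builds unbiased estimators for the first $k$ moments of the Bayes mixture, and shows by a case analysis that they are Lipschitz. One approximates $H$ by a polynomial using Jackson's theorem, with the degree controlled by an entropy inequality of Tops{\o}e. Finally one bounds the coefficients of this polynomial and propagates the moment errors through it. The coefficient bound is exponential in $k$, and the sample complexity inherits that loss.

We use none of these stages. A mixture is a random point of the simplex, and so is a snapshot. For any such point, the entropy of the mean exceeds the mean entropy by the expected divergence from the mean. For a mixture this gap is the epistemic uncertainty. For a snapshot it is the bias caused by seeing only $k$ labels, and a variance computation bounds it by $(\ell-1)/k$. Hence the predictor's own value $\AU_H(f:x)$ is already accurate, and no other estimator has to be built.

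\subsection{Related work}

\paragraph{Higher-order calibration.}
The framework and the guarantees reproved here are due to \cite{AGGPW}, extending the case $k=2$ of Johnson et al.\ \cite{JTDM}. Our treatment of the exact case is their calculation written directly for $H$. Part (c) follows their coupling argument with a sharper variance bound. Among later works, Ciosek et al.\ \cite{CRGF} study the estimation of second-order calibration error, and Dai et al.\ \cite{DTFI} test snapshot calibration against known label probabilities. Peale et al.\ \cite{PDGWG} apply the decomposition to routing. They use plug-in snapshot estimates, note that these are biased, and refer to Theorem 4.3 of \cite{AGGPW} for a remedy. We know of no earlier simplification of that theorem's proof.

\paragraph{Entropy identities and entropy estimation.}
Each ingredient below is classical. Lemma~\ref{lem:gap} equates two standard formulas for mutual information; see \cite{BMDG} for its Bregman form and \cite{HSH} for its use with epistemic uncertainty. Bounding the bias of the plug-in entropy by a $\chi^2$ divergence, as in Lemma~\ref{lem:snap}, is an argument of Paninski \cite{Pan}. Lemma~\ref{lem:cont} is a loose form of Fannes' inequality \cite{Fan}, and the factor in part (b) is Bessel's correction. Our contribution is to observe that these facts replace the approximation theory in \cite{AGGPW}. We prove all of them in full.

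\section{Formal setup and notation}\label{sec:setup}

\paragraph{Notation.}
Random variables are in boldface. Logarithms are natural, $0\ln0=0$, and $\KL{q}{p}=\sum_y q_y\ln(q_y/p_y)$. The distance $W_1(\pi,\pi')$ is the minimum of $\E\|\bm u-\bm v\|_1$ over couplings of $\bm u\sim\pi$ and $\bm v\sim\pi'$. The minimum is attained because $\DY$ is compact. The Bayes mixture may be any probability measure on $\DY$.

\paragraph{Moduli of continuity.}
A \emph{modulus of continuity} for $G$ is a concave nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $|G(u)-G(v)|\le\omega(\|u-v\|_1)$ for all $u,v\in\DY$. Concavity and monotonicity are also assumed in \cite[Remark E.3 and proof of Theorem E.4]{AGGPW}, and Appendix~\ref{app} shows that concavity is needed. By Jensen's inequality, any random points $\bm u,\bm v$ of $\DY$ satisfy
\begin{equation}\label{eq:jensen}
|\E G(\bm u)-\E G(\bm v)|\le\E\,\omega(\|\bm u-\bm v\|_1)\le\omega(\E\|\bm u-\bm v\|_1).
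\end{equation}

\section{Key properties of entropy and snapshots}\label{sec:lemmas}

\begin{lemma}[Entropy gap]\label{lem:gap}
If $\q$ is a random point of $\DY$ with mean $m$, then $H(m)-\E H(\q)=\E\KL{\q}{m}$.
\end{lemma}
\begin{proof}
Discard the labels with $m_y=0$, for which $\q_y=0$ almost surely. Now take expectations in $\KL{\q}{m}=-\sum_y\q_y\ln m_y-H(\q)$.
\end{proof}

\begin{lemma}[Accuracy of a snapshot]\label{lem:snap}
If $\q$ is a $k$-snapshot of a fixed $p\in\DY$ and $b=(\ell-1)/k$, then
\[ 0\le H(p)-\E H(\q)\le b\qquad\text{and}\qquad\E\|\q-p\|_1\le\sqrt b. \]
\end{lemma}
\begin{proof}
We may assume $k<\infty$ and discard the labels with $p_y=0$. Since $k\q_y$ is binomial, $\q_y$ has mean $p_y$ and variance $p_y(1-p_y)/k$. Therefore
\[
\bm z:=\sum_y\frac{(\q_y-p_y)^2}{p_y}=\sum_y\q_y\Big(\frac{\q_y}{p_y}-1\Big)
\qquad\text{satisfies}\qquad
\E\bm z=\sum_y\frac{1-p_y}{k}\le b.
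\]
The inequality $\ln t\le t-1$ gives $\KL{\q}{p}\le\bm z$, so $H(p)-\E H(\q)\le b$ by Lemma~\ref{lem:gap}. This difference is nonnegative because $H$ is concave. Cauchy--Schwarz gives $\|\q-p\|_1^2\le\bm z\sum_yp_y=\bm z$, so $\E\|\q-p\|_1\le\sqrt{\E\bm z}\le\sqrt b$.
\end{proof}

\begin{lemma}[Continuity of entropy]\label{lem:cont}
The function $\varphi(t)=t\ln(e\ell/t)$, held constant beyond $t=\ell$, is a modulus of continuity for $H$.
\end{lemma}
\begin{proof}
The function $h(t)=t\ln(e/t)$ is concave and increasing on $[0,1]$, with $h(0)=0$. Hence $|h(s)-h(t)|\le h(|s-t|)$ there, and $\varphi(t)=\ell\,h(t/\ell)$ is concave and increasing on $[0,\ell]$. As $H(u)=\sum_yh(u_y)-1$, Jensen's inequality gives
\[ |H(u)-H(v)|\le\sum_yh(|u_y-v_y|)\le\ell\,h(\|u-v\|_1/\ell)=\varphi(\|u-v\|_1).\qedhere \]
\end{proof}

\section{Uncertainty decompositions}\label{sec:decomp}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
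Draw $\p^*\sim f^*([x])$ and let $\q$ be a $k$-snapshot of $\p^*$. Given $\q$, draw $\p$ according to an optimal coupling of $f(x)$ with the law of $\q$. Then $\p\sim f(x)$ and $\E\|\p-\q\|_1\le\eta$.

(a) We have $|\E H(\p)-\E H(\q)|\le\varphi(\eta)$ by \eqref{eq:jensen} and Lemma~\ref{lem:cont}. We have $|\E H(\q)-\E H(\p^*)|\le b$ by Lemma~\ref{lem:snap}, applied conditionally on $\p^*$. Adding these proves the aleatoric bound. Next, Lemma~\ref{lem:gap} gives
\[
\E\KL{\p}{\overline p}=H(\overline p)-\AU_H(f:x)=\EU_H(f:x),\qquad
\E\KL{\p^*}{\overline p^*}=H(\overline p^*)-A_H.
\]
Since $\E\q=\overline p^*$, we have $\|\overline p-\overline p^*\|_1\le\eta$, and so $|H(\overline p)-H(\overline p^*)|\le\varphi(\eta)$. Subtracting the two identities proves the epistemic bound.

(b) The binomial variance gives $\E[B(\q)\mid\p^*]=B(\p^*)-4\operatorname{Var}(\q_1\mid\p^*)=(1-1/k)B(\p^*)$. Also $|B(u)-B(v)|\le4|u_1-v_1|=2\|u-v\|_1$. Thus $|\E B(\p)-(1-1/k)A_B|\le2\eta$. Divide by $1-1/k\ge1/2$.

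(c) By Lemma~\ref{lem:snap}, $\E\|\p-\p^*\|_1\le\E\|\p-\q\|_1+\E\|\q-\p^*\|_1\le\eta+\sqrt b$. Apply \eqref{eq:jensen}.
\end{proof}

\paragraph{The guarantee under higher-order calibration.}
Taking $k=\infty$ and $\eta=0$ in part (a) gives
\[
\AU_H(f:x)=\E H(\p^*)=\E_{\x\sim[x]}H(f^*(\x)),\qquad
\EU_H(f:x)=\E\KL{\p}{\overline p}=\E\KL{\p^*}{\overline p^*},
\]
which is \cite[Theorem 1.2]{AGGPW}. This case needs only Lemma~\ref{lem:gap} and the fact that $\p$ and $\p^*$ have the same law.

\paragraph{The guarantee under $\kth$-order calibration.}
Theorem 4.3 of \cite{AGGPW} estimates $A_G$ to within $\epsilon$ in three settings. We check each, taking $0<\epsilon\le1$ in the first two since those entropies lie in $[0,1]$.
\begin{itemize}
\item \emph{Brier entropy, with $k=2$ and $\eta=\epsilon/8$.} Part (b) gives error at most $\epsilon/2$.

\item \emph{Binary Shannon entropy in bits, with $k\ge\Theta(\epsilon^{-\ln4})$ and $\eta\le\epsilon/\exp(\Theta(k))$.} The weaker conditions $k\ge3/\epsilon$ and $\eta\le\epsilon^2/72$ suffice. Indeed, $1+\ln s\le2\sqrt s$ gives $\varphi(\eta)\le2\sqrt{2\eta}\le\epsilon/3$, so part (a) bounds the error by $2\epsilon/(3\ln2)<\epsilon$ bits. Both conditions follow from $k\ge3\epsilon^{-\ln4}$ and $\eta\le\epsilon e^{-2k}$, because $\ln4>1$ and $e^{2k}\ge24k\ge72/\epsilon$.

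\item \emph{Any $G$ whose modulus satisfies $\omega(\eta+\ell/(2\sqrt k))\le\epsilon$.} Part (c) applies, since $\sqrt{\ell-1}\le\ell/2$.
\end{itemize}

\paragraph{Sample complexity.}
The formal versions of the first two assertions \cite[Corollaries E.8 and E.9]{AGGPW} also bound the data needed for post-hoc calibration. That procedure draws independent snapshots $\q^{(1)},\dots,\q^{(N)}\sim\proj_kf^*([x])$ and predicts their uniform mixture $\widehat f(x)$.

\begin{corollary}[Estimating entropies from snapshots]
Let $\epsilon>0$ and $0<\delta<1$. Each of the following holds with probability at least $1-\delta$.
\begin{itemize}[nosep]
\item If $k\ge2(\ell-1)/\epsilon$ and $N\ge2(\ln\ell)^2\ln(2/\delta)/\epsilon^2$, then $|\AU_H(\widehat f:x)-A_H|\le\epsilon$.
\item If $k=\ell=2$ and $N\ge2\ln(2/\delta)/\epsilon^2$, then $|2\AU_B(\widehat f:x)-A_B|\le\epsilon$.
\end{itemize}
\end{corollary}
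\begin{proof}
Hoeffding's inequality \cite{Hoe} states that the average of $N$ i.i.d.\ variables in $[0,R]$ is more than $t$ from its mean with probability at most $2e^{-2Nt^2/R^2}$. The variables $H(\q^{(i)})$ lie in $[0,\ln\ell]$, and their mean is within $\epsilon/2$ of $A_H$ by Lemma~\ref{lem:snap}; take $t=\epsilon/2$. The variables $2B(\q^{(i)})$ lie in $[0,2]$, and their mean is $A_B$ by the proof of part (b); take $t=\epsilon$.
\end{proof}

The corresponding bounds on $N$ in \cite{AGGPW} are $\log(1/\delta)\exp(O(\epsilon^{-\ln4}))$ for binary Shannon entropy and $128(4\log2+\log(1/\delta))/\epsilon^2$ for Brier entropy.

\section{Conclusion}

One identity describes both the epistemic uncertainty of a mixture and the entropy lost in a snapshot. Using it in both roles proves the exact and quantitative guarantees of \cite{AGGPW} together, and it justifies the plug-in Shannon estimate used in their experiments at rate $1/k$.

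For the exact theorem taken alone, our proof is the classical one, and we claim no simplification there. We also do not claim that the dependence on $k$ and $\ell$ is optimal, since polynomial approximation can reduce the bias of entropy estimates \cite{WY}. Moment recovery keeps its other uses in \cite{AGGPW}, such as prediction sets and general polynomial entropies.

\appendix

\section{Additional remarks on the modulus of continuity}\label{app}

Theorem~\ref{thm:main}(c) and its counterpart in \cite{AGGPW} both fail if $\omega$ is not required to be concave, even when $G$ is concave. Take binary labels and identify $p$ with $p_1$, so that the $\ell_1$ distance is $2|p-p'|$. Let $G(p)=\min\{24p,\ \tfrac14-p\}$. This function rises by $0.24$ on $[0,0.01]$ and then falls with slope $-1$. It therefore satisfies the continuity inequality with the nondecreasing, nonconcave function
\[ \omega(t)=\max\big\{\min\{12t,\ 0.24\},\ t/2\big\}. \]
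Let $k=400$. Let the Bayes mixture be uniform on $\{0,1\}$, so that it equals its own projection, and let the prediction be uniform on the possible snapshots $\{0.01,0.6\}$. Matching $0$ with $0.01$ and $1$ with $0.6$ shows that calibration holds with $\eta=0.41$. The aleatoric error is $(0.24+0.4)/2=0.32$. Both bounds, however, would equal $\omega(0.41+0.05)=0.24$.

\end{document}
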